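# Strong Uniqueness of Order 3/2 and Second Order Convergence in Nonlinear Discrete Approximation

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the generalised Gauss-Newton method for minimizing a norm of a $C^2$ function, at a minimum with nonzero residual and a Jacobian of full rank. For every norm we find the weakest condition on this residual and Jacobian that guarantees second order convergence. It is a stable form of strong uniqueness of order 3/2. For polyhedral, $l_q$ and Orlicz norms, under a generic nondegeneracy assumption on the second derivatives, an individual problem has second order convergence if and only if its minimum is strongly unique of order 3/2. The unit ball need not have a corner: we construct a smooth, strictly convex norm for which the condition holds for almost all data of the linearized problem.

*Subject Classifications:* 65D15, 41A52, 65K10, 90C30.

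## 1. Introduction

Let $\|\cdot\|$ be a norm on $R^n$, let $f:R^p\to R^n$, $p<n$, be of class $C^2$, and let $x^*$ be a local solution of

$$\min_x\|f(x)\|. \tag{1.1}$$

We take $x^*=0$, write $|\cdot|$ for the Euclidean norm, and put $a=f(0)$, $J=\nabla f(0)$. The minimum is *strongly unique of order $s$* (see [10]) if, for some $\gamma>0$ and all small $x$,

$$\|f(x)\|\ge\|f(0)\|+\gamma|x|^s. \tag{1.2}$$

The case $s=1$ is ordinary *strong uniqueness*. At a point $y$, the generalised Gauss-Newton algorithm forms the linear subproblem (LSP)

$$\min_x\|r(x,y)\|,\qquad r(x,y)=f(y)+\nabla f(y)(x-y), \tag{1.3}$$

and moves to any point of its solution set $X(y)$. We say that the algorithm *has order $\rho$* if there is a $K$ such that

$$|x|\le K|y|^\rho\quad\text{for all small } y\ne0 \text{ and all } x\in X(y). \tag{1.4}$$

Throughout, $1<\rho\le2$. Second order convergence is the case $\rho=2$.

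Cromme [6] proved that strong uniqueness gives second order convergence. Jittorntrum and Osborne [9] showed that it is not necessary. For polyhedral norms, assuming that the matrices defining the optimal vertices of the LSP have uniformly bounded inverses, they proved that second order convergence is equivalent to

$$\partial\|r(x,y)\|\subseteq\partial\|a\|,\qquad x\in X(y), \tag{1.5}$$

at iterates $y\neq0$ near $0$ [9, Theorem 3.1]. They asked for the weakest conditions in other norms, and suggested that the norm would probably have to be nonsmooth at $a$.

Later work has mainly treated compositions $h(f(x))$ with $h$ convex. Second order convergence is obtained from strong uniqueness, now usually called sharpness, by Womersley [16] and, for a proximal variant, by Drusvyatskiy and Lewis [7]. Burke and Ferris [5] and Li and Wang [11] allow nonisolated solutions but require $f(x^*)$ to minimize $h$, which for a norm means $a=0$. Burke and Engle [4] treat piecewise linear-quadratic $h$, and obtain second order convergence by putting second derivatives into the subproblem. For smooth data the local linear rate is known exactly [13].

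The closest result in form to ours is that of Mordukhovich and Ouyang [14]. They relate growth of order $1+1/\rho$ to an error bound of order $\rho$ for the subdifferential, and derive rates for quasi-Newton methods for generalised equations. Such error bounds also govern the proximal point algorithm [12]. In those methods the nonsmooth term is the same at every step. In (1.3) its argument is perturbed, and Example 2.1 shows that growth alone then does not suffice.

A simple problem shows what the existing conditions miss. Take $f(x)=(x,\,1+x^2)^T$ in the $l_{3/2}$ norm. The norm is smooth, the residual is nonzero, and the minimum is not strongly unique. Yet for small $y$ the solution of the LSP is

$$x=-\frac{4y|y|(1-y^2)}{1+8|y|^3}, \tag{1.6}$$

so convergence is of second order.

As in [9] we assume that $J$ has rank $p$. If $a=0$ the minimum is then strongly unique and [6] applies. We therefore assume $a\ne0$, and scale $f$ so that $\|a\|=1$. Let $E(b)=\min_t\|b+Jt\|$.

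**Definition.** *Condition $U(\rho)$* holds if there are $\gamma,\delta>0$ such that

$$\|a+e+Jx\|\ge E(a+e)+\gamma|x|^{1+1/\rho}\quad\text{whenever } |x|\le\delta,\ \ \|e\|\le\delta|x|^{2/\rho}. \tag{1.7}$$

Thus $U(2)$ asks for growth of order $3/2$ that survives changes of the residual which are small compared with $x$. Like strong uniqueness, it involves only the norm, $a$ and $J$.

Our main result, Theorem 3.1, holds for every norm. It states that $U(\rho)$ is necessary and sufficient for the algorithm to have order $\rho$ on all $C^2$ problems with residual $a$ and Jacobian $J$. Theorem 3.2 treats a single nondegenerate problem. For a class of norms containing the polyhedral and Orlicz norms, it shows that order $\rho$ is equivalent to (1.2) with $s=1+1/\rho$, with no assumption on the solutions of the subproblems. Theorem 3.4 gives a smooth norm for which $U(2)$ holds for almost all data.

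## 2. Properties of the Growth Condition

This section has three aims:

(i) to express $U(\rho)$ in terms of subgradients,

(ii) to show that it gives convergence of order $\rho$, and

(iii) to find norms for which it reduces to (1.2).

We use the following facts from [15, Sects. 23, 24]. We have $v\in\partial\|r\|$ iff $v^Tr=\|r\|$ and $v^Tw\le\|w\|$ for all $w$. The subdifferential is bounded and monotone, and has a closed graph. A point $x$ minimizes $\|b+Ax\|$ iff $A^Tv=0$ for some $v\in\partial\|b+Ax\|$.

Put $\Delta(x)=\|a+Jx\|-1$. Then

$$\|f(x)\|-1=\Delta(x)+O(|x|^2). \tag{2.1}$$

Since $\Delta$ is convex and $0$ is a local minimum, $\Delta\ge0$. Equivalently, the set of multipliers

$$\Lambda=\{v\in\partial\|a\|;\ J^Tv=0\}$$

is not empty. This is the only consequence of minimality that we use. If $v\in\partial\|a+e+Jx\|$ then $\|a+Jx\|\le v^T(a+e+Jx)+\|e\|$, so that

$$\Delta(x)\le2\|e\|+v^TJx. \tag{2.2}$$

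**Definition.** A *slack sequence* consists of $x_k$, $e_k$ and $v_k\in\partial\|a+e_k+Jx_k\|$ such that, with $t_k=|x_k|$ and $u_k=J^Tv_k$,

$$0<t_k\to0,\qquad\|e_k\|=o(t_k^{2/\rho}),\qquad|u_k|=o(t_k^{1/\rho}). \tag{2.3}$$

By (2.2), every slack sequence satisfies

$$\|e_k\|=o(t_k),\qquad\Delta(x_k)=o(t_k). \tag{2.4}$$

**Theorem 2.1.** *For any norm the following statements are equivalent.*

(i) *$U(\rho)$ holds.*

(ii) *There are $K,\varepsilon>0$ such that*

$$|x|\le K\left(\|e\|^{\rho/2}+|J^Tv|^\rho\right) \tag{2.5}$$

*whenever $v\in\partial\|a+e+Jx\|$ and $\|e\|+|J^Tv|\le\varepsilon$.*

(iii) *There is no slack sequence.*

*Remark.* With $e$ fixed at $0$ this is the known relation between growth and subregularity [14, Theorem 3.4]. The last step of the proof is the Ekeland-type argument used there.

*Proof.* (i) ⇒ (ii). Taking $e=0$ in (1.7) and using convexity gives $\Delta(x)\ge\gamma\delta^{1/\rho}|x|$ for $|x|\ge\delta$. By (2.2), if $\varepsilon$ is small enough then every $x$ considered in (ii) has $|x|<\delta$.

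Let $\hat x$ minimize $\|a+e+Jt\|$ over $t$. It has a subgradient annihilated by $J^T$, so $|\hat x|<\delta$ as well. The inequality in (1.7) is false at a nonzero minimizer, and hence $|\hat x|\le(\|e\|/\delta)^{\rho/2}$. If $x$ satisfies the same bound we are done. Otherwise $|\hat x|<|x|$ and (1.7) applies to $x$. The subgradient inequality then gives

$$\gamma|x|^{1+1/\rho}\le\|a+e+Jx\|-\|a+e+J\hat x\|\le v^TJ(x-\hat x)\le2|J^Tv|\,|x|,$$

so that $|x|\le(2|J^Tv|/\gamma)^\rho$.

(ii) ⇒ (iii). For a slack sequence, (2.5) would give $t_k=o(t_k)$.

(iii) ⇒ (i). Suppose that (1.7) fails for $\gamma=\delta=1/k$, $k=1,2,\dots$. Then there are $\bar x_k$, $e_k$ with $0<|\bar x_k|\le1/k$, $\|e_k\|\le|\bar x_k|^{2/\rho}/k$ and

$$\|a+e_k+J\bar x_k\|<E(a+e_k)+|\bar x_k|^{1+1/\rho}/k.$$

Put $\lambda_k=2|\bar x_k|^{1/\rho}/k$, and let $x_k$ minimize $\|a+e_k+Jx\|+\lambda_k|x-\bar x_k|$. Comparison with the value at $\bar x_k$ gives $|x_k-\bar x_k|\le|\bar x_k|/2$. The optimality condition gives $v_k\in\partial\|a+e_k+Jx_k\|$ with $|J^Tv_k|\le\lambda_k$. This is a slack sequence. ∎

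**Corollary.** *Strong uniqueness implies $U(\rho)$.*

*Proof.* By (2.1), strong uniqueness is incompatible with (2.4). ∎

The next theorem therefore contains the result of Cromme quoted above.

**Theorem 2.2.** *For any norm, $U(\rho)$ implies that the algorithm has order $\rho$ and that $X(0)=\{0\}$.*

*Proof.* Let $y$ be small, possibly zero, and let $x\in X(y)$. Since $\|r(x,y)\|\le\|f(y)\|$ and $J$ has rank $p$, these points $x$ are uniformly bounded. Choose $v\in\partial\|r(x,y)\|$ with $\nabla f(y)^Tv=0$. We have $r(x,y)=a+e+Jx$, where

$$e=\big(f(y)-\nabla f(y)y-a\big)+\big(\nabla f(y)-J\big)x.$$

Thus, for a constant $\beta$,

$$\|e\|\le\beta\left(|y|^2+|y||x|\right),\qquad|J^Tv|\le\beta|y|. \tag{2.6}$$

So (2.5) applies for small $y$. It shows first that $x\to0$ uniformly as $y\to0$, and second that $|x|\le K_1\max(|x|,|y|)^\rho$ for a constant $K_1$. Once $K_1|x|^{\rho-1}<1$, this excludes $|x|>|y|$. Hence $|x|\le K_1|y|^\rho$. ∎

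The perturbation $e$ cannot be left out of (1.7).

*Example 2.1.* On $R^3$ let

$$\|r\|=\max\left\{(|r_1|^{3/2}+|r_3|^{3/2})^{2/3},\ |r_2|+|r_3|\right\},\qquad f(x)=(x,\,x^2,\,1)^T.$$

The minimum at $0$ is strongly unique of order $3/2$. For small $y>0$ the LSP minimizes the larger of $(1+|x|^{3/2})^{2/3}$ and $1+|2yx-y^2|$. Its solution is the point of $(0,y/2)$ where these are equal. Hence $x\sim(3/2)^{2/3}y^{4/3}$, and the order is only $4/3$.

For the usual norms this does not happen. To prove it we need two definitions.

**Definition.** A vector $d\ne0$ is *critical* if $v^TJd\le0$ for all $v\in\partial\|a\|$. A unit vector $d$ is *$\rho$-flat* if there are $d_k\to d$, $0<\tau_k\to0$ and $\varepsilon_k\to0$ such that

$$v^TJd_k\le\varepsilon_k\tau_k^{1/\rho}\quad\text{whenever } v\in\partial\|a+w\|,\ \ \|w\|\le\tau_k. \tag{2.7}$$

Taking $w=0$ shows that $\rho$-flat directions are critical.

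**Definition.** The norm is *$\rho$-regular* at $a$ if at least one of the following holds.

(a) $\operatorname{dist}(v,\partial\|a\|)=o(\|w\|^{1/\rho})$ as $w\to0$, uniformly for $v\in\partial\|a+w\|$.

(b) $\partial\|a\|=\{v^*\}$, and $|v-v^*|=O(\|w\|^{1/\rho})$ as $w\to0$, uniformly for $v\in\partial\|a+w\|$.

(c) It is an Orlicz norm. By this we mean that its unit ball is $\{r;\ \Phi(r)\le1\}$, where $\Phi(r)=\sum_i\varphi_i(r_i)$ and each $\varphi_i:R\to R$ is even, convex, zero at $0$ and not identically zero.

Polyhedral norms satisfy (a), because $\partial\|a+w\|\subseteq\partial\|a\|$ for small $w$. So do norms with a Lipschitz gradient near $a$. The $l_q$ norms, $1\le q<\infty$, satisfy (c). All of these are $\rho$-regular for every $\rho$.

**Theorem 2.3.** *For any norm, each of the following statements implies the next.*

(i) *$U(\rho)$ holds.*

(ii) *The minimum is strongly unique of order $1+1/\rho$.*

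(iii) *There is no $\rho$-flat direction.*

*If the norm is $\rho$-regular at $a$, the three are equivalent. In case* (a) *they are also equivalent to ordinary strong uniqueness.*

*Proof.* For (i) ⇒ (ii), take $e=0$ and use (2.1), noting that $1+1/\rho<2$.

For (ii) ⇒ (iii), suppose that $d$ is $\rho$-flat, and fix $\theta>0$ with $\theta\|Jd_k\|\le1$ for all $k$. By (2.2) with $e=0$ and (2.7), $\Delta(\theta\tau_kd_k)\le\theta\varepsilon_k\tau_k^{1+1/\rho}$. By (2.1) this contradicts (ii).

*Case* (a). Every critical unit vector $d$ is $\rho$-flat, with $d_k=d$. So (iii) excludes critical directions. By compactness,

$$\Delta(x)\ge\max\{v^TJx;\ v\in\partial\|a\|\}\ge\gamma|x|$$

for some $\gamma>0$. By (2.1) the minimum is strongly unique, and the Corollary gives (i).

In the other two cases, suppose that (i) fails. Take a slack sequence for which $d_k=x_k/t_k$ converges to some $d$. We show that $d$ is $\rho$-flat.

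*Case* (b). Choose $0<\theta_k\to0$ with $\|e_k\|\le\theta_kt_k$ and $|u_k|\le\theta_kt_k^{1/\rho}$, and put $\tau_k=\theta_kt_k$. Let $\|w\|\le\tau_k$ and $v\in\partial\|a+w\|$. Monotonicity gives

$$(v_k-v)^T(t_kJd_k+e_k-w)\ge0,$$

and (b) gives $|v_k-v|=O(t_k^{1/\rho})$. Hence, for a constant $M$,

$$v^TJd_k\le|u_k|+t_k^{-1}(v_k-v)^T(e_k-w)\le M\theta_kt_k^{1/\rho}=M\theta_k^{1-1/\rho}\tau_k^{1/\rho}.$$

As $\rho>1$, this is (2.7).

*Case* (c). For $r\ne0$ write $\hat r=r/\|r\|$. Since $\Phi(0)<\Phi(\hat r)=1$, the normal cone to the unit ball at $\hat r$ is generated by $\partial\Phi(\hat r)$ [15, Corollary 23.7.1]. So each $v\in\partial\|r\|$ has the form

$$v=z/(z^T\hat r),\qquad z_i\in\partial\varphi_i(\hat r_i),\qquad1\le z^T\hat r\le M. \tag{2.8}$$

The lower bound is the inequality $z^T\hat r\ge\Phi(\hat r)-\Phi(0)$. The upper bound holds because $\partial\Phi$ is bounded on the unit ball.

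Let $r_k=a+e_k+Jx_k$, and let $z_k$ correspond to $v_k$ in (2.8). By (2.4), $\|r_k\|=1+o(t_k)$, and so $\hat r_k=a+t_kJd+o(t_k)$.

Now let $r=a+w$ with $\|w\|\le\theta t_k$, so that $\|\hat r-a\|\le2\theta t_k$. If $\theta>0$ is fixed small enough and $k$ is large, then $(\hat r_k-\hat r)_i(Jd)_i>0$ for every $i$ with $(Jd)_i\ne0$. Let $v\in\partial\|r\|$ and take $z$ from (2.8). Monotonicity of each $\partial\varphi_i$ gives $(z_k-z)_i(Jd)_i\ge0$ for all $i$. Summing,

$$z^TJd\le z_k^TJd\le M|u_k|.$$

Hence $v^TJd\le M|u_k|=o(t_k^{1/\rho})$. This is (2.7) for the constant sequence $d$, with $\tau_k=\theta t_k$. ∎

**Corollary.** *In the $l_q$ norm, $1<q<\infty$, condition $U(\rho)$ holds iff $q\le1+1/\rho$ and the rows of $J$ for which $a_i=0$ have rank $p$.*

*Proof.* The linear term in the expansion of $\|a+Jx\|^q$ vanishes, because $\Lambda\neq\emptyset$. Thus

$$\|a+Jx\|^q=1+\sum_{a_i=0}|(Jx)_i|^q+O(|x|^2).$$

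Since $1+1/\rho<2$, statement (ii) of the theorem holds exactly in the case described. ∎

## 3. Weakest Conditions for Second Order Convergence (General Norm Case)

We first show that no condition on the norm, $a$ and $J$ that is weaker than $U(\rho)$ can guarantee order $\rho$. Let $\mathcal F$ be the set of $C^2$ maps $g:R^p\to R^n$ with $g(0)=a$ and $\nabla g(0)=J$. The proof modifies a map on a sequence of shrinking sets, a device familiar from converse theorems on sufficiency of jets [2].

**Theorem 3.1.** *For any norm the following statements are equivalent.*

(i) *$U(\rho)$ holds.*

(ii) *The algorithm has order $\rho$ for every $g\in\mathcal F$.*

(iii) *For every $g\in\mathcal F$ such that $0$ is the unique global minimizer of $\|g\|$, every sequence $\xi_j\to0$ generated by the algorithm satisfies $|\xi_{j+1}|=O(|\xi_j|^\rho)$.*

*Proof.* By Theorem 2.2, (i) implies (ii) and (iii). Suppose that (i) fails, and take a slack sequence. We construct a map $g$ that violates both (ii) and (iii).

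*The iterates.* Put $\omega_k=t_k+\|e_k\|^{1/2}+|u_k|$. Since $\rho>1$, (2.3) gives $\omega_k=o(t_k^{1/\rho})$. Hence $s_k=(\omega_kt_k^{1/\rho})^{1/2}$ satisfies

$$t_k=o(s_k),\qquad\|e_k\|=o(s_k^2),\qquad|u_k|=o(s_k),\qquad s_k^\rho=o(t_k). \tag{3.1}$$

Also $v_k^Ta\to1$. Passing to a subsequence, we may assume that

$$v_k^Ta\ge\tfrac12,\qquad s_k\le1,\qquad t_k\le s_k/8,\qquad s_{k+1}\le t_k^3.$$

Choose any $y_k$ with $|y_k|=s_k$. Put $\xi_{2k-1}=y_k$, $\xi_{2k}=x_k$ and $\zeta_j=|\xi_j|$. Then $\zeta_{j+1}\le\zeta_j/8$.

*The subproblems.* Define affine maps

$$L_{2k-1}(x)=e_k-\frac{u_k^T(x-x_k)}{v_k^Ta}\,a,\qquad L_{2k}(x)=-Jy_{k+1}.$$

We claim that

$$\xi_{j+1}\ \text{ minimizes }\ \|a+Jx+L_j(x)\|. \tag{3.2}$$

For $j=2k-1$, the map inside the norm takes the value $a+e_k+Jx_k$ at $x_k$, and its Jacobian $J-au_k^T/(v_k^Ta)$ is annihilated by $v_k^T$. For $j=2k$ the norm is $1+\Delta(x-y_{k+1})$. This proves (3.2).

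By (3.1) and $s_{k+1}\le t_k^3$, there are $0<\varepsilon_j\to0$ such that

$$\|L_j(x)\|\le\varepsilon_j\zeta_j^2\quad(|x|\le2\zeta_j),\qquad|\nabla L_j|\le\varepsilon_j\zeta_j. \tag{3.3}$$

After discarding finitely many $k$, we have $\varepsilon_j\zeta_j^2<1/2$ for all $j$.

*The map.* Take $C^\infty$ functions $\chi,\psi:[0,\infty)\to[0,1]$. Let $\chi=1$ near $1$ and $\chi=0$ outside $[1/2,2]$. Let $\psi=0$ on $[0,1/4]$ and $\psi=1$ on $[1/2,\infty)$. Set

$$h(x)=\sum_j\chi(|x|/\zeta_j)L_j(x),\qquad c(x)=1+2\sum_j\varepsilon_j\zeta_j^2\,\psi(|x|/\zeta_j),$$

$$g(x)=c(x)\big(a+Jx+h(x)\big).$$

The $j$th term of either sum vanishes for $|x|\le\zeta_j/4$ and is constant for $|x|\ge2\zeta_j$. By (3.3), its derivatives of order $m=0,1,2$ are $O(\varepsilon_j\zeta_j^{2-m})$. The $\zeta_j$ decrease geometrically, and the open annuli $\zeta_j/4<|x|<2\zeta_j$ are disjoint. Hence $h$ and $c-1$ are smooth away from $0$, and their derivatives of order $m$ are $o(|x|^{2-m})$ as $x\to0$. They are therefore $C^2$, with value and first two derivatives zero at $0$. Thus $g\in\mathcal F$.

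If $\zeta_j/2\le|x|\le2\zeta_j$, then

$$\|g(x)\|\ge(1+2\varepsilon_j\zeta_j^2)(1-\varepsilon_j\zeta_j^2)>1.$$

At every other $x\ne0$ we have $h(x)=0$ and $c(x)>1$, so again $\|g(x)\|>1$. Hence $0$ is the unique global minimizer.

Near $\xi_j$ the function $c$ is constant and $h=L_j$. So the LSP for $g$ at $\xi_j$ is a positive multiple of the problem in (3.2), and $\{\xi_j\}$ is a sequence generated by the algorithm. It tends to $0$, while

$$|\xi_{2k}|/|\xi_{2k-1}|^\rho=t_k/s_k^\rho\to\infty$$

by (3.1). ∎

We turn to a single problem $f$. Some restriction on $f$ is now unavoidable, because an affine problem with a unique solution is solved in one step in any norm. Put

$$W(v)=\sum_iv_i\nabla^2f_i(0),\qquad\mu(\eta)=\min_{v\in\Lambda}\eta^TW(v)\eta,$$

and let $\Lambda(\eta)$ be the compact set of multipliers that attain this minimum.

**Definition.** The problem is *degenerate* if there is a critical direction $d$ such that

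$$\mu(\eta+\tau d)=\mu(\eta)\quad\text{for all }\eta\in R^p,\ \tau\in R. \tag{3.4}$$

Otherwise it is *nondegenerate*.

*Remark.* If $\Lambda=\{v\}$, then (3.4) says that $W(v)d=0$, so a nonsingular $W(v)$ ensures nondegeneracy. The multiplier need not be unique, however.

In all cases, $f(x)+\frac12\lambda|x|^2a$ is nondegenerate for all but at most $p$ values of $\lambda$. To see this, note that the extra term adds $\lambda|\eta|^2$ to $\mu$. If $\lambda$ and $\lambda'$ are degenerate values with directions $d$ and $d'$, then

$$\mu(d+d')-\mu(d)-\mu(d')=-2\lambda\,d^Td'=-2\lambda'\,d^Td'.$$

So distinct degenerate values have orthogonal directions.

The first lemma identifies the limits of the LSP multipliers. This kind of selection among multipliers is familiar in perturbation analysis [3].

**Lemma 3.1.** *Let $\eta\ne0$, $0<s_k\to0$, $y_k=s_k\eta$ and $x_k\in X(y_k)$, and suppose that $|x_k|=o(s_k)$. Then along a subsequence there are $v_k\in\partial\|r(x_k,y_k)\|$ and $v\in\Lambda(\eta)$ such that*

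$$J^Tv_k=-s_kW(v)\eta+o(s_k),\qquad v_k^Ta=1+o(s_k^2). \tag{3.5}$$

*Proof.* Put $r_k=r(x_k,y_k)$. Choose $v_k\in\partial\|r_k\|$ with $\nabla f(y_k)^Tv_k=0$, and pass to a subsequence with $v_k\to v$. Since $r_k\to a$, we have $v\in\Lambda$. Expanding $\nabla f(y_k)^Tv_k=0$ gives the first relation in (3.5).

Write $r_k=a+e_k+\nabla f(y_k)x_k$. By Taylor's theorem,

$$(e_k)_i=-\tfrac12s_k^2\,\eta^T\nabla^2f_i(0)\eta+o(s_k^2).$$

For any $v'\in\Lambda$ we have $v'^T\nabla f(y_k)x_k=O(s_k|x_k|)=o(s_k^2)$. Therefore

$$v_k^T(a+e_k)=\|r_k\|\ge v'^Tr_k=1+v'^Te_k+o(s_k^2),$$

which gives

$$0\le1-v_k^Ta\le\tfrac12s_k^2\,\eta^T\big(W(v')-W(v)\big)\eta+o(s_k^2).$$

As $v'$ is arbitrary, $v\in\Lambda(\eta)$. The choice $v'=v$ gives the second relation. ∎

**Lemma 3.2.** *Suppose that for every $\eta\ne0$ there is a $v\in\Lambda(\eta)$ with $d^TW(v)\eta\ge0$. Then* (3.4) *holds.*

*Proof.* Let $M=\max_{v\in\Lambda}|d^TW(v)d|$ and $\tau\ge0$. Using the given $v$, or any $v\in\Lambda$ when $\eta=0$, we get

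$$\mu(\eta-\tau d)\le(\eta-\tau d)^TW(v)(\eta-\tau d)\le\mu(\eta)+M\tau^2.$$

Apply this in $N$ successive steps of size $\tau/N$ and let $N\to\infty$. The result is $\mu(\eta-\tau d)\le\mu(\eta)$ for all $\eta$. Since $\mu$ is even, replacing $\eta$ by $\tau d-\eta$ gives the reverse inequality. As $\eta$ is arbitrary, (3.4) follows. ∎

**Theorem 3.2.** *Let the problem be nondegenerate.*

(i) *For any norm, if the algorithm has order $\rho$ then there is no $\rho$-flat direction.*

(ii) *If the norm is $\rho$-regular at $a$, then the algorithm has order $\rho$ if and only if the minimum is strongly unique of order $1+1/\rho$.*

*Both statements remain true if* (1.4) *is required only for some $x\in X(y)$.*

*Proof.* Suppose that for each small $y\ne0$ some $x\in X(y)$ has $|x|\le K|y|^\rho$. Since $\rho\le2$, this point satisfies $\|r(x,y)-a\|\le K_1|y|^\rho$ for a constant $K_1>0$.

Suppose that $d$ is $\rho$-flat, with $d_k,\tau_k,\varepsilon_k$ as in (2.7). Given $\eta\ne0$, define $s_k$ by $K_1(s_k|\eta|)^\rho=\tau_k$, and take such a point $x_k\in X(s_k\eta)$. Since $\rho>1$, Lemma 3.1 applies. Its vectors $v_k$ are subgradients at points within $\tau_k$ of $a$, so (2.7) and (3.5) give

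$$-s_k\,d^TW(v)\eta+o(s_k)=v_k^TJd_k\le\varepsilon_k\tau_k^{1/\rho}=o(s_k).$$

Thus $d^TW(v)\eta\ge0$ for some $v\in\Lambda(\eta)$. By Lemma 3.2, the critical direction $d$ satisfies (3.4), contrary to nondegeneracy. This proves (i). Part (ii) follows from (i) and Theorems 2.2 and 2.3. ∎

**Corollary.** *Let the problem be nondegenerate. In a polyhedral norm, second order convergence is equivalent to strong uniqueness. In the $l_q$ norm, $1<q<\infty$, it holds iff $q\le3/2$ and the rows of $J$ for which $a_i=0$ have rank $p$.*

For superlinear convergence, regularity of the norm is not needed.

**Theorem 3.3.** *Let the problem be nondegenerate and the norm arbitrary. Then $\max_{x\in X(y)}|x|=o(|y|)$ as $y\to0$, $y\ne0$, if and only if $(\|f(x)\|-1)/|x|^2\to\infty$ as $x\to0$.*

*Proof.* By (2.1), the growth condition means that $\Delta(x)/|x|^2\to\infty$. Suppose that it holds. For $x\in X(y)$, (2.2) and (2.6) give

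$$\Delta(x)\le2\beta|y|^2+3\beta|y||x|.$$

These points $x$ are bounded, and the convex function $\Delta$ vanishes only at $0$. So $x\to0$ as $y\to0$. If $|x|/|y|$ were bounded away from zero along a sequence, we would have $\Delta(x)=O(|x|^2)$ there, a contradiction.

Conversely, suppose that convergence is superlinear but that $\Delta(t_kd_k)\le Mt_k^2$, where $0<t_k\to0$ and $d_k\to d$ are unit vectors. Since $\Delta(t_kd_k)\ge t_kv^TJd_k$ for all $v\in\partial\|a\|$, the direction $d$ is critical.

Given $\eta\ne0$ and a positive integer $N$, apply Lemma 3.1 to $N\eta$ with $s_k=t_k$. For some $v^{(N)}\in\Lambda(\eta)$ we obtain

$$Mt_k^2\ge v_k^T(a+t_kJd_k)-1=-Nt_k^2\,d^TW(v^{(N)})\eta+o(t_k^2).$$

Thus $d^TW(v^{(N)})\eta\ge-M/N$. A limit point $v\in\Lambda(\eta)$ of the $v^{(N)}$ has $d^TW(v)\eta\ge0$. By Lemma 3.2 this contradicts nondegeneracy. ∎

*Remark.* (i) Regularity cannot be dropped from Theorem 3.2(ii). In the norm of Example 2.1, the maps $(x,x^2,1)^T$ and $(x,0,1+x^2)^T$ have the same $a$ and $J$. Both are nondegenerate, with $\mu(\eta)=-2\eta^2$ and $\mu(\eta)=2\eta^2$ respectively. The first has order only $4/3$, while the second gives the iteration (1.6). So for a general norm no condition on $a$ and $J$ can decide each nondegenerate problem separately. This is why Theorem 3.1 refers to the whole class $\mathcal F$.

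(ii) Example 3.1 of [9] has second order convergence in the $l_1$ norm without strong uniqueness. It is degenerate, since its second derivatives vanish at the solution. For such problems one can still use the argument of [1] and [9], which extends to any norm as follows.

Suppose that for each small $y\ne0$ and each extreme point $x$ of $X(y)$ there are $v_0,\dots,v_p\in\partial\|r(x,y)\|$ such that the matrix with rows $(1,\,-v_j^T\nabla f(y))$ has a uniformly bounded inverse. Then second order convergence is equivalent to

$$1-v^Ta=O(|y|^2)\quad\text{uniformly for } x\in X(y),\ v\in\partial\|r(x,y)\|. \tag{3.6}$$

Necessity follows from $0\le1-v^Ta\le2\|r(x,y)-a\|$. For sufficiency, solve the equations

$$\big(\|r(x,y)\|-1\big)-v_j^T\nabla f(y)x=(v_j^Ta-1)+O(|y|^2),\qquad j=0,\dots,p,$$

at the extreme points of the compact convex set $X(y)$. For a polyhedral norm, (3.6) reduces to (1.5), because the dual ball has finitely many vertices. The hypothesis on the matrices cannot hold for a smooth norm.

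In the $l_q$ norms with $1<q\le3/2$, condition $U(2)$ requires zero residual components, which are exceptional. One might therefore still expect nonsmoothness to be needed for typical data. Our last theorem shows that it is not.

**Theorem 3.4.** *For any $n>p\ge1$ there is a smooth, strictly convex norm on $R^n$ with the following property. For Lebesgue almost every $(J,b)\in R^{n\times p}\times R^n$, let $a$ be the optimal residual of $\min_x\|b+Jx\|$. Then $a\neq0$, the problem scaled to $\|a\|=1$ satisfies $U(2)$, and the algorithm is second order convergent for every $C^2$ map $f$ with $f(0)=a$ and $\nabla f(0)=J$.*

*Proof. The norm.* Enumerate the nondegenerate closed subintervals of $[0,1]$ with rational end points. Let $c_j$ be the Cantor function that rises from $0$ to $1$ on the $j$th interval. It is locally constant outside a compact null set $K_j$. Choose $\delta_j\in(0,1)$ so that the $\delta_j$-neighbourhood of $K_j$ has measure less than $2^{-j}$. Then

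$$\sigma=\sum_{j\ge1}2^{-j}\delta_j^2c_j$$

is continuous and strictly increasing on $[0,1]$, and $\sigma(0)=0$. Extend it to an odd homeomorphism of $R$ by setting $\sigma(z+1)=\sigma(z)+\sigma(1)$ for $z\ge0$.

If $\operatorname{dist}(z,K_j)\ge\delta_j$, then $\delta_j^2|c_j(z')-c_j(z)|\le|z'-z|^2$ for all $z'$. By the Borel-Cantelli lemma, almost every $z\in(0,1)$ satisfies this distance condition for all large $j$. Almost every $z$ also lies in no $K_j$, and then the remaining finitely many $c_j$ are constant near $z$. So there is a Borel null set $N\subset R$ such that, for each $z\notin N$,

$$|\sigma(z')-\sigma(z)|\le|z'-z|^2\quad\text{for all } z' \text{ near } z. \tag{3.7}$$

Put $\varphi(t)=\int_0^t\sigma^{-1}(s)\,ds$ and $\Phi(r)=\sum_i\varphi(r_i)$. For $\alpha>0$, let $\|\cdot\|_\alpha$ be the norm with unit ball $\{\Phi\le\alpha\}$. It is an Orlicz norm. It is smooth and strictly convex, because $\varphi$ is $C^1$ and strictly convex. We show that almost every $\alpha$ has the required property.

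*Growth.* Consider a triple $(J,b,\alpha)$ such that all $p\times p$ minors of $J$ are nonzero and $b$ is not in the range of $J$. This excludes only a null set. Write the optimal residual as $a=\kappa r$ with $\kappa>0$ and $\Phi(r)=\alpha$. Put $z=\nabla\Phi(r)$. Then $r_i=\sigma(z_i)$, $z\ne0$ and $J^Tz=0$.

Suppose that $z_i\notin N$ for at least $p$ indices. For these indices, (3.7) gives $|\varphi'(t)-z_i|\ge|t-r_i|^{1/2}$ for $t$ near $r_i$. Hence

$$\varphi(t)-\varphi(r_i)-z_i(t-r_i)\ge\tfrac23|t-r_i|^{3/2}.$$

For the other indices the left side is nonnegative. Sum over $i$, and use $J^Tz=0$ and the condition on the minors. This gives

$$\Phi(r+Jx)-\alpha\ge\gamma|x|^{3/2}$$

for some $\gamma>0$ and all small $x$.

The function $\Phi$ is locally Lipschitz and equals $\alpha$ at $(r+Jx)/\|r+Jx\|_\alpha$. So the left side is at most a constant times $\|r+Jx\|_\alpha-1$. The minimum is therefore strongly unique of order $3/2$. After scaling by $\kappa$, Theorem 2.3 gives $U(2)$, and Theorem 2.2 gives second order convergence.

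*The exceptional set.* It remains to show that the triples for which fewer than $p$ of the $z_i$ lie outside $N$ form a null set. By symmetry it is enough to treat those with $z_n\ne0$.

Parametrize the graph of $\sigma$ by $\tau=z+\sigma(z)$, writing $z=Z(\tau)$ and $\sigma(z)=S(\tau)$. Both $Z$ and $S$ are increasing and Lipschitz. We apply them to vectors componentwise. Let $J_i$ denote the rows of $J$. On the open set $\tau_n\ne0$, $\kappa>0$, define

$$T(\tau,x,\kappa,J_1,\dots,J_{n-1})=(J,b,\alpha)$$

by

$$J_n=-\sum_{i<n}\frac{Z(\tau_i)}{Z(\tau_n)}J_i,\qquad b=\kappa S(\tau)-Jx,\qquad\alpha=\Phi(S(\tau)).$$

This is a locally Lipschitz map between spaces of the same dimension $np+n+1$. The triples in question lie in $T(B)$, where $B$ is the Borel set on which fewer than $p$ of the $Z(\tau_i)$ lie outside $N$.

The integral of $Z'$ over $Z^{-1}(N)$ equals the measure of $N$. So $Z'=0$ almost everywhere on $Z^{-1}(N)$. At almost every point of $B$, therefore, all the $Z'(\tau_i)$ exist and fewer than $p$ of them are nonzero. There $\partial J_n/\partial\tau$ has rank less than $p$. Since $J$ depends only on $\tau$ and $J_1,\dots,J_{n-1}$, its derivative has rank less than $np$. Hence $\det\nabla T=0$ almost everywhere on $B$.

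By the area formula for locally Lipschitz maps [8, Sect. 3.3], the measure of $T(B)$ is at most $\int_B|\det\nabla T|$, which is zero. By Fubini's theorem, for almost every $\alpha$ the exceptional pairs $(J,b)$ form a null set. ∎

## 4. Conclusion

For $C^2$ problems with nonzero residual and a Jacobian of full rank, and for every norm, $U(2)$ is the weakest condition on the residual and Jacobian that ensures second order convergence of the generalised Gauss-Newton method. In this sense it answers the question raised in [9]. The relevant order of growth is $3/2$, and a smooth norm can supply it for almost all data.

For polyhedral and Orlicz norms, and the other 2-regular norms of Sect. 2, strong uniqueness of order $3/2$ decides each nondegenerate problem individually. Two cases are not fully characterised here. For a single nondegenerate problem in a norm that is not 2-regular, we have the sufficient condition of Theorem 2.2 and the necessary condition of Theorem 3.2(i), and these can differ. For a single degenerate problem, the criterion (3.6) still requires a nonsingularity hypothesis of the kind used in [9].
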